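# Online LQR with Heavy-Tailed Disturbances: Minimax Regret and a Threshold at the Fourth Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning to control an unknown linear-quadratic regulator (LQR) is well understood under Gaussian disturbances: with $d$ states, $m\le d$ inputs and horizon $T$, the optimal regret is $\tilde\Theta(m\sqrt{dT})$. It has remained open what can be achieved when the disturbances only have a bounded $p$-th moment, $p\ge2$. We show that the minimax expected regret is then $\tilde\Theta\big(md\,(T/d)^{\max\{1/2,\,2/p\}}\big)$. The Gaussian rate therefore survives exactly when $p\ge4$. Under finite variance alone, every controller suffers *linear* regret, even on stable systems with i.i.d. disturbances of identity covariance. Controllability removes this obstruction. If the controllability Gramian is at least $\gamma I$, then with $n=T/d$ we obtain regret $\tilde O\big(md(\sqrt n+\min\{n^{2/p},n^{1/p}/\sqrt\gamma\})\big)$, with a matching lower bound for $m=d$. Our algorithm, Pulse-LQR, is computationally efficient and needs no lower bound on the noise covariance. It reduces control to an online regression problem with heavy-tailed features.

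## 1 Introduction

Online LQR is a basic benchmark for reinforcement learning with continuous states and actions. A learner steers an unknown linear system, pays a quadratic cost, and is compared with the optimal controller for the true dynamics. Many physical systems are quiet for long periods and are then hit by a large disturbance, such as a fault in a power grid or a burst of network traffic. Finite-time regret guarantees usually exclude this behavior by assuming Gaussian, sub-Gaussian or bounded noise [1, 6, 16, 18, 19].

Light tails do more in these analyses than provide concentration. Together with a nondegenerate covariance, they ensure that the noise keeps exciting every direction of the state space, so that most of the dynamics is learned at no cost. A heavy-tailed disturbance may carry all of its variance in a few shocks. The learner must then respond to a large state in a direction that it has never observed. Recent work studies identification under heavy tails [15, 24], but identification bounds do not price these responses. This leads to the following question.

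> *How many moments does an unknown linear system need for $\sqrt T$ regret, and what is the optimal regret when it has fewer?*

We answer both parts, up to logarithmic factors. Write $n=T/d$. Our contributions are as follows.

- We propose Pulse-LQR. Without knowing $p$, it has expected regret $\tilde O(md\,n^{\max\{1/2,2/p\}})$ on every system for which a stabilizing controller is given (Theorem 5.1). For $p\ge4$ this is the optimal Gaussian rate, including its dependence on both dimensions, even if the noise is degenerate.
- We prove a matching lower bound for all $p\ge2$ and $m\le d$ (Theorem 5.2). For $p=2$ it equals $\Omega(mT)$ and holds for i.i.d. noise with identity covariance.
- We quantify the benefit of controllability. A Gramian lower bound $\gamma$ replaces $n^{2/p}$ by $\min\{n^{2/p},n^{1/p}/\sqrt\gamma\}$, and this is optimal for $m=d$ (Corollary 5.4). In particular, finite variance suffices for $\sqrt T$ regret on controllable systems.

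Table 1 compares these results with earlier finite-time guarantees.

**Table 1.** Regret for linear-quadratic control with unknown dynamics. Dependence on dimension is shown only where it is known to be optimal.

| Work | Disturbances | Regret |
|---|---|---|
| Abbasi-Yadkori and Szepesvári [1] | sub-Gaussian | $\tilde O(\sqrt T)$ |
| Faradonbeh et al. [9] | sub-Weibull | $\tilde O(\sqrt T)$ |
| Simchowitz [18] | bounded, adversarial | $\tilde O(\sqrt T)$ |
| Simchowitz and Foster [19] | Gaussian | $\tilde\Theta(md\sqrt n)$ |
| **This work** | $p$-th moment | $\tilde\Theta(md(\sqrt n+n^{2/p}))$ |
| **This work**, Gramian $\succeq\gamma I$, $m=d$ | $p$-th moment | $\tilde\Theta(d^2(\sqrt n+\min\{n^{2/p},n^{1/p}/\sqrt\gamma\}))$ |

**Road Map.** Section 2 discusses related work and Section 3 defines the problem. Section 4 gives a regression bound for heavy-tailed features. Section 5 presents the algorithm and the main results, and Section 6 concludes. Proofs are in the appendices.

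**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $M^+$ for the pseudo-inverse, and $[k]=\{1,\dots,k\}$. The letter $C$ denotes constants that depend only on the parameter $\kappa$ of Assumption 3.2. The notation $\tilde O$ hides such constants and powers of $\log T$. Constants in lower bounds may depend on $p$.

## 2 Related Work

**Regret in online LQR.** The first $\sqrt T$ bound is due to Abbasi-Yadkori and Szepesvári [1], and efficient algorithms followed [6, 16]. The closest work to ours is that of Simchowitz and Foster [19], who found the optimal dependence on dimension under Gaussian noise. Other $\sqrt T$ lower bounds use a small unknown input matrix [4] or Bayesian arguments [25]. We use both ideas to rederive the $\sqrt T$ term for our class of systems. The heavy-tailed term is new.

**Control and identification beyond Gaussian noise.** Faradonbeh et al. give finite-time bounds under sub-Weibull noise [9] and asymptotic almost-sure bounds under moment conditions [8]. Ito and Tsuchiya [14] treat unbounded and degenerate noise with known dynamics. Simchowitz [18] obtains $\sqrt T$ regret for unknown dynamics under bounded adversarial noise. Identification under heavy tails is studied in [15, 24]. To our knowledge, the minimax regret under a moment bound has not been determined before.

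**Techniques.** We use the uncontrolled state as a feature, following [18, 20]. Reductions from control to delayed prediction appear in [10], and identification by large pulses appears in [5]. Our predictor is the Vovk–Azoury–Warmuth forecaster [2, 22], with delays handled by interleaving [23]. Combining Hölder's inequality with an elliptical potential is a technique from heavy-tailed linear bandits [12, 13, 17]. There it controls the tails of the rewards, whereas we apply it to the features.

## 3 Preliminaries

**Definition 3.1 (Online LQR).** Let $1\le m\le d\le T$ and $T\ge2$. Starting from $x_1=0$, the learner observes $x_t\in\mathbb R^d$, chooses $u_t\in\mathbb R^m$ and pays $c_t=\|x_t\|^2+\|u_t\|^2$. The state evolves as
$$x_{t+1}=Ax_t+Bu_t+w_t,$$
where $A$ and $B$ are unknown.

Known positive definite cost matrices reduce to this form by a change of coordinates.

**Assumption 3.2 (System).** The learner is given $\kappa\ge2$, $\gamma\in[0,1]$ and a matrix $K_0$. With $A_0=A+BK_0$ and $G_j=A_0^{j-1}B$, we have
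$$\|B\|,\|K_0\|\le\kappa,\qquad \|A_0^j\|\le\kappa(1-1/\kappa)^j\ \ (j\ge0),\qquad \sum_{j\ge1}G_jG_j^\top\succeq\gamma I .$$

For $\gamma=0$ the last condition is empty, and we have the usual assumption of a known stabilizing controller.

**Assumption 3.3 (Heavy-tailed disturbances).** The sequence $(w_t)$ is independent of the learner's internal randomness. Let $\mathcal F_t=\sigma(w_1,\dots,w_{t-1})$. For some $p\in[2,\infty)$, all $t$ and all $a\in\mathbb R^d$,
$$\mathbb E[w_t\mid\mathcal F_t]=0,\qquad \mathbb E[|\langle a,w_t\rangle|^p\mid\mathcal F_t]\le\|a\|^p .$$

Let $P$ be the unique positive semidefinite solution of the Riccati equation. Put $\Psi=I+B^\top PB$, $K_*=-\Psi^{-1}B^\top PA$ and $A_*=A+BK_*$. For all $x$ and $u$,
$$\|x\|^2+\|u\|^2+(Ax+Bu)^\top P(Ax+Bu)=x^\top Px+(u-K_*x)^\top\Psi(u-K_*x).\tag{1}$$
Let $c_t^*$ be the cost of the controller $u=K_*x$ under the same disturbances. We define
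$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T(c_t-c_t^*).$$
The minimax regret $\mathcal R(p,\gamma)$ is the infimum over learners of the supremum of $\mathrm{Regret}(T)$ under Assumptions 3.2 and 3.3.

## 4 Online Regression with Heavy-Tailed Features

Our algorithm predicts a target $s_t\in\mathbb R^m$ from a feature $\phi_t\in\mathbb R^d$, and the target is revealed $H$ rounds later. Let $\mathcal I_t$ be the set of earlier rounds congruent to $t$ modulo $H$. The prediction is
$$\hat s_t=\Big(\sum_{i\in\mathcal I_t}s_i\phi_i^\top\Big)V_t^{-1}\phi_t,\qquad V_t=I+\phi_t\phi_t^\top+\sum_{i\in\mathcal I_t}\phi_i\phi_i^\top.\tag{2}$$
Because $V_t$ includes the current feature, the prediction is shrunk when the leverage $\ell_t=\phi_t^\top V_t^{-1}\phi_t\in[0,1]$ is large.

**Theorem 4.1.** For $t\in[T]$, let $\phi_t$ be $\mathcal F_t$-measurable and $s_t$ be $\mathcal F_{t+H}$-measurable. Suppose that for a fixed matrix $\Theta$,
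$$\phi_t=y_t+b_t,\qquad s_t=\Theta y_t+\xi_t+\beta_t,$$
where all terms are square integrable and
$$\mathbb E[\xi_t\mid\mathcal F_t]=0,\qquad \mathbb E[\|\xi_t\|^2\mid\mathcal F_t]\le\nu^2,\qquad \mathbb E\|\Theta y_t\|^p\le\mu^p.$$
Let $\Lambda=\min\{T,\ Hd\log(1+\mathbb E\sum_t\|\phi_t\|^2)\}$. Then
$$\mathbb E\sum_t\|\hat s_t-\Theta\phi_t\|^2\le 6\mu^2T^{2/p}\Lambda^{1-2/p}+6\nu^2\Lambda+2H\|\Theta\|_F^2+14\,\mathbb E\sum_t\big(\|\beta_t\|^2+\|\Theta b_t\|^2\big).$$

*Proof.* Each squared target is charged in proportion to its leverage, and Hölder's inequality separates the two factors. See Appendix A. ∎

**Remark 4.2.** The perturbations $b_t$ and $\beta_t$ may depend on earlier predictions, and they enter with no factor of $d$. In our application they are caused by the learner's own inputs. This property lets us close the feedback loop at the optimal rate.

## 5 Online LQR

### 5.1 Algorithm Description

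We write $u_t=K_0x_t+v_t$ and $K=K_*-K_0$, so the ideal correction is $v_t=Kx_t$. The matrix $A_0$ need not be identifiable, since neither the inputs nor the noise have to reach all directions. We therefore express $K$ through the impulse response $G=(G_j)$ and a forecast of the uncontrolled state.

**Planning from an impulse response.** Let $S=\begin{bmatrix}I\\K_0\end{bmatrix}$ and $D=\begin{bmatrix}0\\I\end{bmatrix}$, so that $(x,u)=Sx+Dv$. Let $F(G)$ be the block lower-triangular Toeplitz matrix with $H\times H$ blocks that has $D$ on the diagonal and $SG_j$ on the $j$-th subdiagonal. Let
$$\Gamma(G)=[\Gamma_0,\dots,\Gamma_{H-1}],\qquad \Gamma_i\in\mathbb R^{m\times d},$$
consist of the first $m$ rows of $-F(G)^+(I_H\otimes S)$. It maps $H$ uncontrolled states to the first input of the best $H$-step plan. Lemma B.2 shows that $K\approx\sum_i\Gamma_iA_0^i$.

**Estimation of the impulse response.** We apply a few large pulses to each input and select a response robustly. Among $r$ vectors, the *most central* one minimizes the radius of a ball around it that contains more than $r/2$ of the vectors [11].

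**Estimation of the response to disturbances.** Subtracting the estimated effect of past inputs from $x_t$ gives an estimate $\hat y_t$ of the uncontrolled state. After $H$ more steps we can compute the input that would have been best in hindsight, and we regress it on $\hat y_t$. If the system is sufficiently controllable, the pulses also give an initial estimate $\Theta_0$ of $K$, and we regress only the residual.

**Algorithm 1 (Pulse-LQR).** *Input:* an exploration level $\theta\in[1,T]$.

Let $C_0$ be a sufficiently large constant depending on $\kappa$, and set
$$H=\lceil C_0\log T\rceil,\quad r=4H^2,\quad \alpha^2=dH^7\theta,\quad t_0=2Hmr+1,\quad t_1=t_0+H.$$
Unless specified otherwise, $v_t=0$. For a matrix sequence $M$, write $(M*v)_t=\sum_{j=1}^{t-t_1}M_jv_{t-j}$.

1. **Probe.** For each $i\in[m]$, run $r$ blocks of $2H$ steps. In a block starting at time $s$, set $v_{s+H}=\alpha e_i$. For $j\in[H]$, take the $i$-th column of $\hat G_j$ to be the most central of the $r$ vectors $x_{s+H+j}/\alpha$. Set $\hat G_j=0$ for $j>H$.
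2. **Plan.** Compute $\hat\Gamma=\Gamma(\hat G)$ and $\hat L_j=\sum_{i<H}\hat\Gamma_i\hat G_{i+j}$ for $j\ge1$. If $\gamma\theta\ge1$, set $\Theta_0=[\hat L_1,\dots,\hat L_H][\hat G_1,\dots,\hat G_H]^+$. Otherwise set $\Theta_0=0$.
3. **Check.** If $\max_{t\le t_0}\|x_t\|>T^5$, or $\max_j\|\hat G_j\|>2\kappa^2$, or $\|\Theta_0\|>H$, *abort* and use $v_t=0$ from then on.
4. **Control.** For $t\ge t_1$, set $\hat y_t=x_t-(\hat G*v)_t$. Compute $\hat s_t$ by (2), using the rounds from $t_1$ on, with features $\hat y_t$ and targets $s_t=\sum_{i<H}\hat\Gamma_i\hat y_{t+i}-\Theta_0\hat y_t$. Apply
$$v_t=\Theta_0\hat y_t+\hat s_t+(\hat L*v)_t.$$
5. **Guard.** Let $\tau$ be the first $t\ge t_1$ with $\|x_t\|+\|v_{t-1}\|>T^5$. Use $v_t=0$ for all $t\ge\tau+H$.

The delay in the guard matters. Under finite variance, arbitrarily rare shocks can carry a constant share of the expected cost, so the learner must respond to them before it falls back on $K_0$.

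### 5.2 Computational Complexity

Steps 1–3 are performed once and take time polynomial in $d$ and $\log T$. With Sherman–Morrison updates, each round of Step 4 takes $O(d^2+Hmd)$ arithmetic operations.

### 5.3 Regret Bound

**Theorem 5.1.** Under Assumptions 3.2 and 3.3, Pulse-LQR satisfies
$$\mathrm{Regret}(T)\le CH^9\,md\left(\theta+\frac n\theta+\frac{n^{2/p}}{\max\{1,\gamma\theta\}}\right).$$

*Proof.* The three terms come from the pulses, the error in $\hat G$, and Theorem 4.1. See Appendix B. ∎

The next result shows that this trade-off cannot be improved.

**Theorem 5.2.** There is an absolute constant $n_0$, and for each $p\ge2$ a constant $c_p>0$, with the following property. Let $\kappa\ge10$, $d\ge2$ and $n\ge n_0$. If $\gamma=0$ or $m=d$, then
$$\mathcal R(p,\gamma)\ge c_p\,md\left(\sqrt n+\min\Big\{n^{2/p},\frac{n^{1/p}}{\sqrt\gamma}\Big\}\right),$$
where $1/0=\infty$. The hard instances have $K_0=0$, $A^2=0$ and i.i.d. symmetric disturbances. For $p=2$ the disturbances have identity covariance.

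*Proof.* Part of the state is excited only by $O(d)$ shocks in expectation, each in a random direction. It feeds the rest of the state through an unknown matrix. The learner must either pay to probe this matrix or respond to the shocks without knowing it. See Appendix C. ∎

The following corollaries hold under the conditions on $\kappa$, $d$ and $n$ in Theorem 5.2.

**Corollary 5.3 (Stabilizable systems).** For all $p\ge2$ and $m\le d$,
$$\mathcal R(p,0)=\tilde\Theta\big(m\sqrt{dT}+m\,d^{1-2/p}\,T^{2/p}\big).$$

*Proof.* Take $\theta=\sqrt n$, which does not depend on $p$. ∎

**Corollary 5.4 (Controllable systems).** For all $p\ge2$, $\gamma\in[0,1]$ and $m\le d$,
$$\mathcal R(p,\gamma)=\tilde O\Big(md\big(\sqrt n+\min\{n^{2/p},\,n^{1/p}/\sqrt\gamma\}\big)\Big),$$
and this is tight for $m=d$.

*Proof.* If $\gamma\ge n^{-2/p}$, take $\theta=\max\{\sqrt n,\,n^{1/p}/\sqrt\gamma\}$. Then $\theta\le n$ and $\gamma\theta\ge1$. Otherwise take $\theta=\sqrt n$. ∎

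**Remark 5.5.** As in minimax lower bounds for heavy-tailed bandits [3], the hard noise law depends on $T$. Theorem 5.2 is therefore consistent with asymptotic $\sqrt T$ guarantees for a fixed nondegenerate law. For $2<p<4$, the smallest eigenvalue of the hard covariance is of order $n^{2/p-1}$. The threshold $p=4$ thus concerns Assumption 3.3, which imposes no excitation condition. The linear lower bound at $p=2$ holds even if identity covariance is assumed.

## 6 Conclusion

We determined the minimax expected regret of online LQR under a $p$-th moment bound. Four moments are necessary and sufficient for the Gaussian rate on stabilizable systems, and two suffice on controllable ones. The additional cost comes from shocks in directions where the learner has no data.

We have not optimized the logarithmic factors or the dependence on $\kappa$, and our lower bound for $\gamma>0$ covers only $m=d$. Sharp high-probability bounds, and the rate for $p>2$ under an explicit lower bound on the noise covariance, remain open.

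## Appendix A: Proof of Theorem 4.1

Let $a_t=\hat s_t-\Theta\phi_t$. Both $a_t$ and $\ell_t$ are $\mathcal F_t$-measurable, and $a_t$ is square integrable by the last claim of Lemma D.1. Apply Lemma D.1 to each of the $H$ residue classes and add the results. Since $s_t-\Theta\phi_t=\xi_t+\beta_t-\Theta b_t$, we obtain
$$\sum_t\|a_t\|^2-2\sum_t\langle a_t,\xi_t+\beta_t-\Theta b_t\rangle\le H\|\Theta\|_F^2+\sum_t\|s_t\|^2\ell_t.$$
The same lemma and Jensen's inequality give $\mathbb E\sum_t\ell_t\le\Lambda$.

On the left, $\mathbb E\langle a_t,\xi_t\rangle=0$ and
$$2\langle a_t,\beta_t-\Theta b_t\rangle\le\tfrac12\|a_t\|^2+4\|\beta_t\|^2+4\|\Theta b_t\|^2.$$
On the right,
$$\mathbb E\sum_t\|s_t\|^2\ell_t\le3\,\mathbb E\sum_t\|\Theta y_t\|^2\ell_t+3\nu^2\Lambda+3\,\mathbb E\sum_t\|\beta_t\|^2.$$
Finally, Hölder's inequality and $0\le\ell_t\le1$ give
$$\mathbb E\sum_t\|\Theta y_t\|^2\ell_t\le\Big(\mathbb E\sum_t\|\Theta y_t\|^p\Big)^{2/p}\Big(\mathbb E\sum_t\ell_t\Big)^{1-2/p}\le\mu^2T^{2/p}\Lambda^{1-2/p}.$$
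Combining these bounds proves the theorem. ∎

## Appendix B: Proof of Theorem 5.1

The constants $C$ below do not depend on $C_0$, which is chosen last.

### B.1 Properties of the Optimal Controller

The controller $K_*$ is at least as good as $K_0$, so
$$I\preceq P\preceq\sum_{j\ge0}(A_0^j)^\top(I+K_0^\top K_0)A_0^j\preceq CI.$$
Setting $u=K_*x$ in (1) gives $P=I+K_*^\top K_*+A_*^\top PA_*$. Hence $\|K\|,\|\Psi\|\le C$ and $A_*^\top PA_*\preceq(1-1/\|P\|)P$, which implies $\|A_*^j\|\le Ce^{-j/C}$.

Let $\delta_t=v_t-Kx_t=u_t-K_*x_t$. Summing (1) along a square-integrable trajectory gives
$$\mathbb E\sum_{t\le T}c_t+\mathbb E\,x_{T+1}^\top Px_{T+1}=\mathbb E\sum_{t\le T}\delta_t^\top\Psi\delta_t+\mathbb E\sum_{t\le T}w_t^\top Pw_t.\tag{3}$$

**Lemma B.1.** Let $\bar A\in\{A_0,A_*\}$, $s<t$ and $q\in\{2,p\}$. For every $\mathcal F_s$-measurable matrix $N$,
$$\mathbb E\Big[\Big\|N\sum_{l=s}^{t-1}\bar A^{t-1-l}w_l\Big\|^q\,\Big|\,\mathcal F_s\Big]^{1/q}\le C\|N\|_F.$$

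*Proof.* Write $\|Nw_l\|^2$ as a sum over the rows of $N$. Minkowski's inequality in $L_{q/2}$ shows that $\|Nw_l\|$ has conditional $L_q$ norm at most $\|N\|_F$. Apply this to $N\bar A^{t-1-l}$, and sum over $l$ using $\sum_j\|\bar A^j\|\le C$. ∎

In particular, the terminal term in (3) is at most $Cd$ for the optimal controller. Subtracting the two versions of (3) yields
$$\mathrm{Regret}(T)\le C\,\mathbb E\sum_{t\le T}\|\delta_t\|^2+Cd.\tag{4}$$
If $v_t=0$ from a stopping time $\sigma$ on, then Lemma B.1 and $\|K\|_F^2\le Cm$ give
$$\mathbb E\Big[\sum_{t=\sigma}^T\|\delta_t\|^2\,\Big|\,\mathcal F_\sigma\Big]\le C\|x_\sigma\|^2+CmT.\tag{5}$$

**Lemma B.2.** Let $O$ be the vertical stack of $I,A_0,\dots,A_0^{H-1}$. For every sequence $\hat G$,
$$\|\Gamma(\hat G)\|\le C,\qquad \|\Gamma(\hat G)O-K\|\le C\sum_{j\ge1}\|\hat G_j-G_j\|+C\|A_*^H\|.$$

*Proof.* Put $F=F(G)$, $\hat F=F(\hat G)$ and $\Delta=\hat F-F$. Since $[-K_0,I]S=0$ and $[-K_0,I]D=I$, the matrix $I_H\otimes[-K_0,I]$ is a left inverse of both $F$ and $\hat F$. Thus both have full column rank and $\|F^+\|,\|\hat F^+\|\le C$. This proves the first claim. Moreover,
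$$\hat F^+-F^+=-\hat F^+\Delta F^++(\hat F^\top\hat F)^{-1}\Delta^\top(I-FF^+),$$
where $\|\Delta\|\le C\sum_j\|\hat G_j-G_j\|$. As $\|O\|\le C$, it remains to bound $\|\Gamma(G)O-K\|$.

Start the noiseless system at $x$ and apply corrections $\mathbf v\in\mathbb R^{Hm}$. The $H$-step cost is $\|z+F\mathbf v\|^2$, where $z=(I_H\otimes S)Ox$. The final state is $x'=A_0^Hx+W\mathbf v$, where $W=[G_H,\dots,G_1]$. By (1), the corrections $\mathbf v_*$ generated by $K_*$ minimize $\|z+F\mathbf v\|^2+x'^\top Px'$. The first-order condition reads
$$\mathbf v_*+F^+z=-(F^\top F)^{-1}W^\top PA_*^Hx.$$
The first block on the left is $Kx-\Gamma(G)Ox$. The right side has norm at most $C\|A_*^H\|\|x\|$. ∎

### B.2 High-Probability Events

Before time $t_1$, the state is the sum of the response to the noise and the response to $mr$ pulses. By Lemma B.1 and $\sum_j\|G_j\|\le C$,
$$\mathbb E\sum_{t<t_1}\|\delta_t\|^2\le C(mr\alpha^2+mt_1)\le CH^9md\,\theta.\tag{6}$$
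If $t_1>T$, the theorem follows from (4) and (6). We therefore assume $T\ge t_1\ge8H^3$. We take $C_0$ large enough that
$$\|A_0^j\|,\|A_*^j\|\le T^{-6}\quad(j\ge H),\qquad \sum_{j>H}\|G_j\|\le T^{-6}.$$

Let $\mathcal B=\{\max_{t\le t_0}\|x_t\|\le T^5\}$. Since $\mathbb E\sum_{t\le t_0}\|x_t\|^2\le C(mr\alpha^2+dT)\le CT^6$, we have $\mathbb P(\mathcal B^c)\le CT^{-4}$.

For the analysis, define
$$\hat K=\hat\Gamma O,\qquad \Theta=\hat K-\Theta_0,\qquad \zeta=(H\theta)^{-1/2}.$$

**Lemma B.3.** There is an event $\mathcal A\in\mathcal F_{t_0}$ with $\mathbb P(\mathcal A^c)\le e^{-2H^2}$ such that the following hold on $\mathcal A\cap\mathcal B$. The algorithm does not abort, $\|\Theta_0\|\le C$, $\|\Theta\|^2\le C/\max\{1,\gamma\theta\}$, and
$$H\sum_{j\ge1}\|\hat G_j-G_j\|+\|\hat K-K\|+\sum_{j\ge1}\|\hat L_j-KG_j\|\le C\zeta.\tag{7}$$

*Proof.* **Robust selection.** Fix $j\in[H]$. If block $b$ starts at time $s$ and probes input $i$, then
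$$x_{s+H+j}=\alpha G_je_i+A_0^{H+j}x_s+\eta_b,$$
where $\eta_b$ is the response to the noise inside the block. On $\mathcal B$, the middle term has norm at most 1. By Lemma B.1, $\mathbb E[\eta_b\eta_b^\top\mid\mathcal F_s]\preceq CI$. Thus for some $\rho=C\sqrt d$, the conditional probability of $\|\eta_b\|>\rho$ is at most $1/16$. For fixed $i$, this occurs in at least half of the $r$ blocks with probability at most $2^r16^{-r/2}=2^{-r}$.

Next let $Y_b=\eta_b\eta_b^\top\mathbb 1\{\|\eta_b\|\le3\rho+4\}$. Then $\|Y_b\|\le Cd$, its conditional mean is at most $CI$, and the conditional mean of $Y_b^2$ is at most $CdI$. Lemma D.2, applied to the $mr\le dr$ centered matrices, gives $\|\sum_bY_b\|\le Cdr$ with probability at least $1-de^{-r}$.

Let $\mathcal A$ be the event that, for all $i$ and $j$, more than half of the blocks have $\|\eta_b\|\le\rho$ and the last bound holds. Then $\mathbb P(\mathcal A^c)\le mH2^{-r}+dHe^{-r}\le e^{-2H^2}$.

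On $\mathcal A\cap\mathcal B$, more than half of the responses lie within $\rho+1$ of $\alpha G_je_i$. The most central response therefore has a majority within distance $2(\rho+1)$. The two majorities intersect, so it lies within $3(\rho+1)$ of $\alpha G_je_i$, and its noise term has norm at most $3\rho+4$. The matrix $N$ of the $m$ selected noise terms thus satisfies $NN^\top\preceq\sum_bY_b$. Consequently
$$\|\hat G_j-G_j\|\le\frac{C\sqrt{dr}+\sqrt m}{\alpha}\le\frac{C\zeta}{H^2}.$$

**Planning errors.** Summing over $j$ and adding the tail $j>H$ bounds the first term of (7). Lemma B.2 bounds the second. The third follows from
$$\hat L_j-KG_j=\sum_{i<H}\hat\Gamma_i(\hat G_{i+j}-G_{i+j})+(\hat K-K)G_j.$$

**The initial estimate.** If $\gamma\theta<1$, then $\Theta_0=0$ and $\|\Theta\|\le C$. Otherwise $\gamma\ge1/T$, so $\sum_{j\le H}G_jG_j^\top\succeq\gamma I/2$. Also $\zeta\le\sqrt{\gamma/H}$. For large $C_0$, the matrix $\hat W=[\hat G_1,\dots,\hat G_H]$ therefore has full row rank and $\|\hat W^+\|\le2/\sqrt\gamma$. By (7),
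$$\|K-\Theta_0\|=\big\|(K\hat W-[\hat L_1,\dots,\hat L_H])\hat W^+\big\|\le C\zeta/\sqrt\gamma.$$
This gives the bounds on $\Theta$ and $\Theta_0$. For large $C_0$, none of the conditions in Step 3 is met. ∎

### B.3 Regret Analysis

Write $\mathbb E_0$ for expectation given $\mathcal F_{t_0}$. For $t\ge t_1$ we have $x_t=y_t+(G*v)_t$, where
$$y_t=A_0^{t-t_0}x_{t_0}+\sum_{s=t_0}^{t-1}A_0^{t-1-s}w_s.$$
On $\mathcal B$, the first term has norm at most 1. Hence Lemma B.1 gives, for every $\mathcal F_{t_0}$-measurable $N$,
$$(\mathbb E_0\|Ny_t\|^p)^{1/p}\le C\|N\|_F.\tag{8}$$

We first study the *unguarded* process, which omits Step 5.

**Lemma B.4.** Let $Z_t=\max_{t_1\le s\le t}(\|x_s\|+\|v_{s-1}\|)$. Whenever the algorithm does not abort, the unguarded process satisfies $Z_{t+1}\le T^2Z_t+\|w_t\|$.

*Proof.* Step 3 and $\|\hat\Gamma\|\le C$ give $\|\hat L_j\|\le CH$ and $\|\hat y_s\|\le CHZ_t$ for $s\le t$. Every target used at time $t$ then has norm at most $CH^2Z_t$. The last claim of Lemma D.1 gives $\|v_t\|\le C\sqrt TH^2Z_t$. Now use $x_{t+1}=A_0x_t+Bv_t+w_t$ and $T\ge8H^3$. ∎

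In particular, all variables below are square integrable.

**Lemma B.5.** On $\mathcal A\cap\mathcal B$, the unguarded loss $\mathcal L=\mathbb E_0\sum_{t=t_1}^T\|\delta_t\|^2$ satisfies $\mathcal L\le CT^3$ and
$$\mathcal L\le CH^4md\Big(1+\frac n\theta+\frac{n^{2/p}}{\max\{1,\gamma\theta\}}\Big).$$

*Proof.* Set $v_t=0$ and $w_t=0$ for $t>T$, so that all targets are defined. For a sequence $z$, let $|z|^2=\mathbb E_0\sum_{t=t_1}^T\|z_t\|^2$. Since $x_{t+1}=A_*x_t+B\delta_t+w_t$, $x_{t_1}=y_{t_1}$ and $v_t=Kx_t+\delta_t$, Lemma B.1 and (8) give
$$|x|^2\le C(dT+\mathcal L),\qquad |v|^2\le C(mT+\mathcal L).\tag{9}$$

**The regression error.** We have $\hat y_t=y_t+b_t$ with $b=(G-\hat G)*v$. Also $s_t=\Theta y_t+\xi_t+\beta_t$ with
$$\xi_t=\sum_{i<H}\hat\Gamma_i(y_{t+i}-A_0^iy_t),\qquad \beta_t=\sum_{i<H}\hat\Gamma_ib_{t+i}-\Theta_0b_t.$$
By Young's convolution inequality and (7), $\mathbb E_0\sum_{t\ge t_1}\|b_t\|^2\le C\zeta^2|v|^2/H^2$. Thus $|b|+|\beta|\le C\zeta|v|$.

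The variable $\xi_t$ has mean zero given $\mathcal F_t$. By Lemma B.1 its conditional second moment is at most $\nu^2=CH^2m$. By (8) we may take $\mu^2=Cm\|\Theta\|^2$. Theorem 4.1, applied conditionally on $\mathcal F_{t_0}$, shows that $a_t=\hat s_t-\Theta\hat y_t$ satisfies
$$|a|^2\le Cm\|\Theta\|^2T^{2/p}\Lambda^{1-2/p}+CH^2m(\Lambda+1)+C\zeta^2|v|^2,$$
where $\Lambda=\min\{T,Hd\log(1+|\hat y|^2)\}$.

**Closing the loop.** The definition of $v_t$ gives
$$\delta_t=a_t+(\hat K-K)y_t+\hat Kb_t+((\hat L-KG)*v)_t.$$
Since $\hat K-K$ has $m$ rows, (7) and (8) give $|(\hat K-K)y|^2\le C\zeta^2mT$. The last two terms contribute at most $C\zeta^2|v|^2$. With (9), we get
$$\mathcal L\le C\zeta^2(mT+\mathcal L)+CH^2m(\Lambda+1)+Cm\|\Theta\|^2T^{2/p}\Lambda^{1-2/p}.\tag{10}$$
For large $C_0$ we have $C\zeta^2\le1/2$, so the term in $\mathcal L$ on the right can be absorbed.

Using $\Lambda\le T$ first gives $\mathcal L\le CT^3$. Then $|\hat y|^2\le CT^3$, and hence $\Lambda\le H^2d$. Substitute this and the bound on $\|\Theta\|$ into (10). The lemma follows because $T^{2/p}d^{1-2/p}=d\,n^{2/p}$. ∎

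**Proof of Theorem 5.1.** We bound the loss of the actual algorithm from time $t_1$ on, in three cases.

**Case 1: $\mathcal A\cap\mathcal B$ holds.** The actual and unguarded states agree through time $\tau+H$. By (5), the guard adds at most
$$C\,\mathbb E_0\big[(\|x_{\tau+H}\|^2+mT)\mathbb 1\{\tau+H\le T\}\big]$$
to $\mathcal L$. By (9) and Markov's inequality, the event $\tau\le T$ has conditional probability at most $CT^{-7}$. Moreover,
$$x_{\tau+H}=A_*^Hx_\tau+\sum_{j<H}A_*^{H-1-j}w_{\tau+j}+\sum_{j<H}A_*^{H-1-j}B\delta_{\tau+j}.$$
On $\{\tau+H\le T\}$, these three terms have second moments at most $T^{-12}|x|^2\le C$, $Cd$ and $C\mathcal L$, respectively. The conditional expected loss is therefore at most $C(\mathcal L+d)$.

**Case 2: the algorithm aborts.** This event lies in $\mathcal A^c\cup\mathcal B^c$ and has probability at most $CT^{-4}$. By (5), it contributes at most $C\,\mathbb E\|x_{t_0}\|^2+C\le C(\alpha^2+d)$.

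**Case 3: $\mathcal A$ fails and the algorithm does not abort.** Then $\mathcal B$ holds. For $t_1\le t\le\min\{\tau+H,T+1\}$, Lemma B.4 gives
$$Z_t\le T^{2H+2}\Big(T^5+\|x_{t_1}\|+\sum_{s=t_1}^T\|w_s\|\Big).$$
Together with (5) and (8), this bounds the conditional expected loss by $CT^{4H+15}\le e^{H^2}$ for large $C_0$. Since $\mathbb P(\mathcal A^c)\le e^{-2H^2}$, this case contributes at most 1.

The three cases are exhaustive. Adding them to (6), and applying Lemma B.5 and (4), proves the theorem. ∎

## Appendix C: Proof of Lower Bound

### C.1 Common Setup

In this appendix, $c$ denotes positive absolute constants, and $k=\lfloor d/2\rfloor\ge d/3$. Let $g_p$ be the $L_p$ norm of a standard normal variable. Scaling the disturbances scales the minimax regret quadratically. At the cost of a factor $g_p^{-2}$, we may therefore use noise with $\mathbb E|\langle a,w_t\rangle|^p\le g_p^p\|a\|^p$. Note that $g_2=1$.

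We use two families of systems, each with $K_0=0$ and indexed by a Gaussian matrix $M$. States, inputs and disturbances are split into two blocks, marked by primes. In each family there is an event $\mathcal G$, determined by $M$, on which Assumption 3.2 holds and for which $\mathbb P(\mathcal G^c)\le10^{-9}$.

Fix a learner. We may assume that its expected cost is finite on every admissible instance. Define
$$\mathcal L=\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_{t\le T-2}\|u_t-K_*x_t\|^2\Big].$$

**From loss to regret.** On $\mathcal G$, both families will satisfy $\|P\|\le42$, $\mathbb Ew_tw_t^\top\preceq I$ and
$$x^\top Px=\min_u\{\|x\|^2+\|u\|^2+\|Ax+Bu\|^2\}.$$
The last identity gives $\mathbb E[c_{T-1}+c_T]\ge\mathbb E\,x_{T-1}^\top Px_{T-1}$ for each fixed system. Apply (3) to the learner with horizon $T-2$ and to the optimal controller with horizon $T$. Since $\Psi\succeq I$, averaging over $M$ given $\mathcal G$ shows that
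$$\sup\mathrm{Regret}(T)\ge\mathcal L-84d.\tag{11}$$

**The posterior.** Let $\mathcal H_t$ be generated by the learner's random seed, $x_1,\dots,x_{t-1}$ and $x_t'$. In both families, $w''_{t-1}$ is independent of $(\mathcal H_t,M)$, and $x_t$ and $u_t$ are determined by $(\mathcal H_t,w''_{t-1})$. The posterior of $M$ is that of a Gaussian linear model with adaptively chosen regressors, so it is Gaussian.

Let $\mathcal D_t=\{\mathbb P(\mathcal G^c\mid\mathcal H_t)\le1/12\}$. By Markov's inequality, $\mathbb P(\mathcal D_t^c)\le12\cdot10^{-9}$.

### C.2 The Cost of Shocks

Let $m'=\min\{m,d-k\}$, so that $m/2\le m'\le2k$. Take $x'\in\mathbb R^{d-k}$, $x''\in\mathbb R^k$, $u'\in\mathbb R^{m'}$ and $u''\in\mathbb R^{m-m'}$. Consider
$$x'_{t+1}=J(Mx''_t+u'_t)+w'_t,\qquad x''_{t+1}=B''u''_t+w''_t.$$
Here $J$ consists of the first $m'$ columns of $I_{d-k}$. We set $B''=\sqrt\gamma I_k$ if $m=d$ and $B''=0$ otherwise.

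The entries of $M\in\mathbb R^{m'\times k}$ are independent $N(0,1/k)$, and $\mathcal G=\{\|M\|\le9\}$. Lemma D.3 gives $\mathbb P(\mathcal G^c)\le10^{-9}$. Assumption 3.2 holds on $\mathcal G$, because $A^2=0$, $\|A\|\le9$, and $BB^\top\succeq\gamma I$. Substitution in (1) shows that
$$P=\mathrm{diag}(I,\ I+M^\top M/2),\qquad K_*x=(-Mx''/2,\ 0).$$

Let $w'_t\sim N(0,I)$ and $w''_t=q^{-1/p}\chi_tz_t$, where $q=k/(16T)$, $\chi_t\sim\mathrm{Bernoulli}(q)$ and $z_t\sim N(0,I_k)$, all independent. Given $\chi_t$, the variable $\langle a,w_t\rangle$ is Gaussian with variance $\|a'\|^2+q^{-2/p}\chi_t\|a''\|^2$. This variance has $L_{p/2}$ norm at most $\|a\|^2$, which verifies the moment condition. The covariance of $w_t''$ is $q^{1-2/p}I$, which is the identity for $p=2$.

Given $\mathcal H_t$, the rows of $M$ are independent Gaussians with covariance
$$\Sigma_t=\Big(kI+\sum_{s<t}x''_s(x''_s)^\top\Big)^{-1}.$$
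For $2\le t\le T-2$, let $\mathcal E_t\in\mathcal H_t$ be the event that $\mathcal D_t$ holds, at most $k/4$ of $w''_1,\dots,w''_{t-2}$ are nonzero, and $\sum_{s\le t-2}\|u''_s\|^2\le4\mathcal L$. The optimal $u''$ is zero, so Markov's inequality gives
$$\mathbb P(\mathcal E_t)\ge1-\tfrac14-\tfrac14-13\cdot10^{-9}\ge0.49.$$

On $\mathcal E_t$, the vectors $x''_s$, $s<t$, that contain a shock span a space of dimension at most $k/4$. The others have total squared norm at most $4\gamma\mathcal L$. Let $f_1,\dots,f_{k'}$ be an orthonormal basis of the orthogonal complement of this space, so $k'\ge3k/4$. Two applications of the Cauchy–Schwarz inequality give
$$\operatorname{tr}\Sigma_t\ge\sum_{i\le k'}\frac1{f_i^\top\Sigma_t^{-1}f_i}\ge\frac{(k')^2}{kk'+4\gamma\mathcal L}\ge\frac{ck^2}{k^2+\gamma\mathcal L}.$$

Given $(\mathcal H_t,w''_{t-1})$, the vector $u'_t+Mx''_t/2$ is Gaussian, and its covariance has trace $m'(x''_t)^\top\Sigma_tx''_t/4$. Apply Lemma D.4 and then average over the centered vector $w''_{t-1}$. On $\mathcal E_t$ this gives
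$$\mathbb E\big[\mathbb 1_{\mathcal G}\|u'_t+Mx''_t/2\|^2\mid\mathcal H_t\big]\ge\frac{m'}8\,q^{1-2/p}\operatorname{tr}\Sigma_t.$$
Summing over $t$, and using $qT=k/16$ and $1/q\ge n$, we find
$$\mathcal L\ge c\,md\,n^{2/p}\,\frac{k^2}{k^2+\gamma\mathcal L}.$$
If $\gamma\mathcal L\le k^2$, then $\mathcal L\ge c\,md\,n^{2/p}$. Otherwise $\gamma>0$, so $m=d$ and $\mathcal L^2\ge c\,d^4n^{2/p}/\gamma$. In both cases,
$$\mathcal L\ge c\,md\min\{n^{2/p},\ n^{1/p}/\sqrt\gamma\}.\tag{12}$$

### C.3 The Cost of Learning the Input Matrix

Now let $m'=\min\{m,k\}\ge m/3$. Take $x'\in\mathbb R^k$, $x''\in\mathbb R^{d-k}$, $u'\in\mathbb R^{m'}$ and $u''\in\mathbb R^{m-m'}$. Let $z_t$ be the first $k$ coordinates of $x''_t$, and consider
$$x'_{t+1}=z_t+Mu'_t+w'_t,\qquad x''_{t+1}=B''u''_t+w''_t,\qquad w_t\sim N(0,I).$$
Here $B''=I_{d-k}$ if $m=d$ and $B''=0$ otherwise. For $m=d$, the input $u''$ reaches $x''$ in one step and $x'$ in two, so the Gramian is at least $I$.

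The entries of $M\in\mathbb R^{k\times m'}$ are independent $N(0,\omega)$ with $\omega=(kT)^{-1/2}$. Let $\mathcal G=\{\|M\|^2\le81k\omega\}$. Lemma D.3 again gives $\mathbb P(\mathcal G^c)\le10^{-9}$. On $\mathcal G$ we have $\|M\|^2\le81/\sqrt n\le1$ if $n_0$ is large, so Assumption 3.2 holds. Substitution in (1) gives
$$x^\top Px=\|x\|^2+z^\top(I+MM^\top)^{-1}z,\qquad K_*x=\big(-(I+M^\top M)^{-1}M^\top z,\ 0\big).$$

Put $R=m'\sqrt{kT}=Tkm'\omega=m'/\omega$. We show that $\mathcal L\ge cR$, so we may assume $\mathcal L\le R$. All sums below are over $t\le T-2$. Since $x''_t=B''u''_{t-1}+w''_{t-1}$,
$$\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_t\|M^\top z_t\|^2\Big]\le2\mathcal L+2R\le4R,\qquad \mathbb E\Big[\mathbb 1_{\mathcal G}\sum_t\|u'_t\|^2\Big]\le2\mathcal L+8R\le10R.\tag{13}$$
Hence $\mathcal E_t=\mathcal D_t\cap\{\sum_{s<t}\|u'_s\|^2\le20R\}$ has probability at least $0.49$.

Given $\mathcal H_t$, the rows of $M$ are independent Gaussians with covariance $\Sigma_t=(\omega^{-1}I+\sum_{s<t}u'_s(u'_s)^\top)^{-1}$. On $\mathcal E_t$,
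$$\operatorname{tr}\Sigma_t\ge\frac{(m')^2}{\operatorname{tr}\Sigma_t^{-1}}\ge\frac{(m')^2}{21R}=\frac{m'\omega}{21}.$$
Given also $w''_{t-1}$, the vector $u'_t+M^\top z_t$ is Gaussian with covariance $\|z_t\|^2\Sigma_t$. For $t\ge2$ we have $\mathbb E[\|z_t\|^2\mid\mathcal H_t]\ge k$. Lemma D.4 therefore gives
$$\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_t\|u'_t+M^\top z_t\|^2\Big]\ge cR.$$

On the other hand, $\|I-(I+M^\top M)^{-1}\|\le\|M\|^2$, so
$$\|u'_t+M^\top z_t\|^2\le2\|u_t-K_*x_t\|^2+2\|M\|^4\|M^\top z_t\|^2.$$
By (13), $cR\le2\mathcal L+8\cdot81^2R/n$. For large $n_0$ this implies
$$\mathcal L\ge c\,md\sqrt n.\tag{14}$$

**Putting pieces together.** Use the family for which the bound in (12) or (14) is larger. That bound is at least $c\,md\sqrt n$, so it absorbs the term $84d$ in (11) when $n_0$ is large. This proves Theorem 5.2. ∎

## Appendix D: Auxiliary Lemmas

**Lemma D.1 (Vovk [22]; Azoury and Warmuth [2]).** Let $\phi_i\in\mathbb R^d$ and $s_i\in\mathbb R^m$ be arbitrary finite sequences. Put
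$$V_i=I+\sum_{j\le i}\phi_j\phi_j^\top,\qquad \ell_i=\phi_i^\top V_i^{-1}\phi_i,\qquad \hat s_i=\Big(\sum_{j<i}s_j\phi_j^\top\Big)V_i^{-1}\phi_i.$$
For every $\Theta$,
$$\sum_i\|\hat s_i-s_i\|^2-\sum_i\|\Theta\phi_i-s_i\|^2\le\|\Theta\|_F^2+\sum_i\|s_i\|^2\ell_i.$$
Moreover, $\sum_i\ell_i\le d\log(1+\sum_i\|\phi_i\|^2)$ and $\|\hat s_i\|^2\le\sum_{j<i}\|s_j\|^2$.

*Proof.* It suffices to treat $m=1$ and sum over coordinates. Let $h_i=\sum_{j\le i}s_j\phi_j$ and $\Phi_i=h_i^\top V_i^{-1}h_i$. The Sherman–Morrison formula gives
$$\Phi_i=\Phi_{i-1}-\frac{\hat s_i^2}{1-\ell_i}+2s_i\hat s_i+s_i^2\ell_i.$$
Hence $(\hat s_i-s_i)^2\le s_i^2+\Phi_{i-1}-\Phi_i+s_i^2\ell_i$. The first claim follows by summing, because $\sum_is_i^2$ minus the final value of $\Phi$ equals $\min_\Theta\{\|\Theta\|_F^2+\sum_i(\Theta\phi_i-s_i)^2\}$.

The second claim follows from $\ell_i\le-\log(1-\ell_i)=\log(\det V_i/\det V_{i-1})$. The third follows from the Cauchy–Schwarz inequality and $\sum_{j<i}(\phi_j^\top V_i^{-1}\phi_i)^2\le\ell_i\le1$. ∎

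**Lemma D.2 (Matrix Freedman inequality [21]).** Let $X_1,\dots,X_N$ be symmetric $d\times d$ martingale differences. Suppose that almost surely $\lambda_{\max}(X_i)\le b$ and $\|\sum_i\mathbb E_{i-1}X_i^2\|\le V$. Then for all $s>0$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge s\Big)\le d\exp\Big(-\frac{s^2}{2V+2bs/3}\Big).$$

**Lemma D.3 (Davidson and Szarek [7]).** If $N$ is an $a\times b$ matrix with independent standard normal entries, then $\mathbb P(\|N\|>\sqrt a+\sqrt b+s)\le e^{-s^2/2}$ for all $s\ge0$.

**Lemma D.4.** Let $Z$ be a Gaussian vector with arbitrary mean and covariance $\Sigma$, and let $\mathcal G$ be an event with $\mathbb P(\mathcal G^c)\le1/12$. Then $\mathbb E[\mathbb 1_{\mathcal G}\|Z\|^2]\ge\frac12\operatorname{tr}\Sigma$.

*Proof.* Each coordinate satisfies $\mathbb EZ_i^4\le3(\mathbb EZ_i^2)^2$. Minkowski's inequality then gives $(\mathbb E\|Z\|^4)^{1/2}\le\sqrt3\,\mathbb E\|Z\|^2$. By the Cauchy–Schwarz inequality, $\mathbb E[\mathbb 1_{\mathcal G^c}\|Z\|^2]\le\frac12\mathbb E\|Z\|^2$. Finally, $\mathbb E\|Z\|^2\ge\operatorname{tr}\Sigma$. ∎
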